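\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Swap}{\mathsf{SwapReg}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\otil}{\widetilde{\mathcal O}}
\newcommand{\order}{\mathcal O}
\newcommand{\Pext}{\Phi_{\mathrm{ext}}}
\newcommand{\Pint}{\Phi_{\mathrm{int}}}
\DontPrintSemicolon
\SetKwInput{KwInput}{Input}

\title{Near-Optimal Regret for Multiplayer General-Sum Games\\
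with Bandit Feedback via Bounded 2-Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uncoupled learning in $n$-player games with $K$ actions per player,
where a player observes only the sampled coordinate of its expected loss vector.
\citet{wei2018} obtained the convergence rate $T^{-3/4}$ in this model, leaving
open whether the full-information rate $1/T$ is attainable. We show that it is,
up to logarithmic factors, in every general-sum game: each player has regret
$\order(K\sqrt n\log^4(KT/\delta))$ with probability $1-\delta$. Observation
noise of level $\sigma$ adds $\otil(\sigma\sqrt{KT})$, and for fixed $n$ the
resulting bound is optimal in $K$, $T$ and $\sigma$ up to logarithmic factors.
The algorithm knows neither $n$ nor $\sigma$, retains $\otil(\sqrt{KT})$ regret
against adaptive adversaries, and extends to swap regret. One step of the proof resembles the
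exact expansion of a sampling bias by \citet{zhang2026}. We bias the learner away
from its own earlier iterates, and the resulting negative terms force its
strategies to have polylogarithmic $2$-variation against any opponents.
\end{abstract}

\section{Introduction}\label{sec:intro}

Repeated play of a finite game is a basic model of decentralized learning. In
each of $T$ rounds, each of $n$ players picks a mixed strategy over $K$ actions
and updates it from its own losses. No player knows the game or sees the
strategies of the others. If every player has regret at most $R$, the average
play is an $R/T$-approximate coarse correlated equilibrium, and in a two-player
zero-sum game the average strategies have duality gap at most $2R/T$
\citep{cbl2006}. Algorithms designed for arbitrary losses give $R$ of order
$\sqrt T$.

Opponents who are themselves learning are much more predictable than an
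adversary. When each player observes its whole expected loss vector, this leads to
convergence at rate $\otil(1/T)$ in zero-sum games \citep{ddk2011,rs2013}, and to
polylogarithmic external and swap regret in general games
\citep{dfg2021,anagnostides2022,farina2022}. The dependence on $T$ has recently
been removed altogether \citep{liu2026}, and the best known bound is
$\order(\sqrt n\log K)$ \citep{sp2026,haluo2026}.

Much less is known in the bandit model of \citet{wei2018}, where a player samples
one action and sees only that coordinate of its expected loss vector. They derived
the rate $T^{-3/4}$ for zero-sum games from a first-order path-length bound, and
traced the gap to $1/T$ to the lack of a second-order bound.
\citet{anagnostides2022} also name partial information as a direction for future
work. Recently, \citet{zhang2026} showed that the algorithm of \citet{bubeck2019}
has regret $\otil(K/\eta+\eta Q)$, where $\eta$ is the learning rate and
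$Q=\sum_t\|\ell_t-\ell_{t-1}\|_\infty^2$. This is a second-order bound, but it
does not settle the problem for games. It requires an oblivious loss sequence,
whereas opponents react. In addition, that algorithm moves mass of order $\eta$
onto the latest action in every round. Its opponents can therefore face $Q$ of
order $\eta^2T$, and $1/\eta+\eta^3T$ is never smaller than $T^{1/4}$. The
following question thus remains.

\begin{center}
\emph{Can uncoupled no-regret learners with bandit feedback all have regret
$\mathrm{poly}(n,K,\log T)$ in every game?}
\end{center}

\paragraph{Contributions.}
We show that they can. If all players run our algorithm and the observations have
noise level $\sigma\ge0$, then with high probability each player has regret
\[
 \otil\bigl(K\sqrt n+\sigma\sqrt{KT}\bigr).
\]
The model of \citet{wei2018} is the case $\sigma=0$. There the rate for zero-sum
games becomes $\otil(K/T)$, which is optimal up to logarithmic factors.

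One step of our analysis resembles the treatment of sampling bias in \citet{zhang2026}. There the
played distribution is pushed off the mirror-descent iterate, and the effect of
the push is computed by an identity, as a negative square plus a difference of
potentials. We use a different bias, which pushes each weight away
from its own earlier values at logarithmically many scales. The negative squares
then control the \emph{$2$-variation} of the strategies, that is, their largest
second-order path length along any subsequence of rounds. This is what a bandit
opponent needs. If it predicts the loss of an action by the last value it
observed, its prediction errors are increments along such a subsequence.

Section~\ref{sec:learner} gives one learner whose strategies always have
polylogarithmic $2$-variation, and whose regret is small whenever its losses have
small $2$-variation. Section~\ref{sec:games} combines these two properties in
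self-play. It also gives a swap regret bound, and the bound
$\otil(K+\sqrt{KT/n})$ for large games in which only realized losses are observed.

\paragraph{Related work.}
To our knowledge, no polylogarithmic bound that is uniform over games has been
published for no-regret dynamics in the model of \citet{wei2018}. With realized
losses as feedback, \citet{foster2016} obtain fast rates for a multiplicatively
approximate regret, and \citet{ito2025,ito2026} obtain instance-dependent bounds
in zero-sum games. Under full information, \citet{syrgkanis2015} cancel the
movement of the opponents against a negative term, and \citet{anagnostides2022}
bound the second-order path length of self-play by $\order(\log T)$. Both concern
consecutive rounds, which does not suffice for an action that is rarely sampled.

Several components of our algorithm are known. It is a potential-based
regret-matching rule \citep{hart2001,cbl2006,blum2007} with optimism
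\citep{rs2013}. Its regularizer combines the entropy and the log-barrier, as in
\citet{bubeck2018}. The last-observation predictor and the restart on an
observable statistic come from \citet{wei2018}. Keeping unnormalized weights away
from the origin follows \citet{farina2023}, and slowing down a player whose regret
is negative is the principle of cautious optimism
\citep{farina2022,soleymani2025}. Rewarding a weight that reaches a new low is a
form of the devices in \citet{agarwal2017,lee2020,foster2020}. Bounding a
variation by greedy stopping times at dyadic scales is the standard route to
L\'epingle's inequality \citep{zk2024}. The new step is to turn those stopping
times into a bias that pays for the variation.

\section{Notations and Problem Setting}\label{sec:prelim}

\paragraph{Notation.}
Let $[K]=\{1,\dots,K\}$, let $\Delta_K$ be the set of distributions on $[K]$, and
let $e_k$ be the point mass at $k$. We write $H(p,q)=\|\sqrt p-\sqrt q\|_2$ for
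the Hellinger distance, so that $H^2\le2$ and $\|p-q\|_1\le2H(p,q)$. For a finite
sequence $u=(u_t)$ and a nonnegative cost $d$, set
\[
 \V_d(u)\triangleq\max_{q\ge0}\ \max_{t_0<\dots<t_q}\ \sum_{s=1}^q
 d(u_{t_{s-1}},u_{t_s}).
\]
When $d$ is a squared distance we call this the $2$-variation, and we drop the
subscript when $d(u,v)=(u-v)^2$. The notation $\order(\cdot)$ hides only absolute
constants, and $\otil(\cdot)$ also hides logarithmic factors. Throughout,
$K,T\ge2$ and $\delta\in(0,1/2]$.

\paragraph{Problem setting.}
We first describe one learner. Let $\mathcal F_{t-1}$ contain everything that has
happened before the draws of round $t$, and let
$\E_t[\cdot]=\E[\cdot\mid\mathcal F_{t-1}]$. The strategy $p_t\in\Delta_K$ and the
hidden loss vector $\ell_t\in[0,1]^K$ are $\mathcal F_{t-1}$-measurable, so the
adversary is adaptive. The learner draws $I_t\sim p_t$ and observes
$c_t=\ell_{t,I_t}+\nu_t\in[0,1]$. The noise has level $\sigma\in[0,1]$, meaning
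that $\E[e^{s\nu_t}\mid\mathcal F_{t-1},I_t]\le e^{s^2\sigma^2/2}$ for all real
$s$. In particular it is conditionally centered.

For a map $\phi:[K]\to[K]$, let $\phi p=\sum_kp_ke_{\phi(k)}$ and
\[
 \Reg_T(\phi)\triangleq\sum_{t=1}^T\inner{p_t-\phi p_t}{\ell_t}.
\]
The regret $\Reg_T$ is the maximum of $\Reg_T(\phi)$ over the family $\Pext$ of
constant maps, which we identify with $[K]$. The swap regret $\Swap_T$ is the
maximum over all maps. We also use the family $\Pint$ of the $K(K-1)$ maps that
send one action $k'$ to another action $k$ and fix the rest. Every $\phi$ in
either family has a target action $k(\phi)$, and $(\phi p)_k\le p_k$ for
$k\ne k(\phi)$. The two variations of interest are
\[
 V\triangleq\max_{k\in[K]}\V\bigl((\ell_{t,k})_{t\in[T]}\bigr),
 \qquad
 U\triangleq\V_{H^2}\bigl((p_t)_{t\in[T]}\bigr).
\]

In a game, player $i\in[n]$ has a loss function $\mathcal L_i:[K]^n\to[0,1]$. It
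faces the protocol above with $\ell^{(i)}_{t,k}=\E_t[\mathcal L_i(k,I_t^{(-i)})]$,
where the players draw their actions independently given $\mathcal F_{t-1}$. A
player uses only its own past actions and observations.

\paragraph{Lower bound.}
The following standard examples show which dependence on $K$, $T$ and $\sigma$ one
can hope for.

\begin{proposition}\label{prop:lower}
Let $n\ge2$, $T\ge K$ and $\sigma\in[0,1]$. For any learning rules there is a
game, constant-sum if $n=2$, with noise of level $\sigma$, in which player $1$ has
expected regret $\Omega(K+\sigma\sqrt{KT})$.
\end{proposition}

\begin{proof}
Let $\mathcal L_1$ depend only on the action of player $1$, and let
$\mathcal L_i=1-\mathcal L_1$ for $i>1$. First take loss $0$ on a uniformly random
action $k^*$, loss $1$ elsewhere, and no noise. All observations equal $1$ until
$k^*$ is drawn, so $\Pr(I_t=k^*)\le t/K$. The expected regret is therefore at
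least $\lfloor K/2\rfloor/2$.

Next, for $T\ge K$, every bandit algorithm has pseudo-regret $\Omega(\sqrt{KT})$
on some instance with i.i.d.\ Bernoulli losses
\citep[proof of Theorem~5.1]{auer2002}. Multiplying these losses by $\sigma$ gives
noise of level $\sigma$ and expected regret $\Omega(\sigma\sqrt{KT})$. Take the
worse of the two games.
\end{proof}

\section{One Learner: Bounded 2-Variation Via Multi-Scale Bias}\label{sec:learner}

In this section we consider a single learner facing arbitrary adaptive losses. Fix
$\Phi\in\{\Pext,\Pint\}$, let $N=|\Phi|\ge K$, and set
\[
 L=\Bigl\lceil2\log_2\frac{NT}{\delta}\Bigr\rceil,\quad M=16NL,\quad
 \beta=\frac1{32L},\quad\gamma=\frac{\delta}{2KT},\quad
 \eta_j=\frac{2^{-j}\beta}{M},\quad h_l=2^{-l-2}\ \ (l\in[L]).
\]
Note that $L\ge6$. The learner keeps an unnormalized weight $x_\phi>0$ for each
$\phi\in\Phi$ and updates it through the increasing bijection
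\[
 \theta(u)\triangleq\int_1^u\frac{dv}{g(v)}
 =\begin{cases}\ln u,&u\ge1,\\1-1/u,&u\le1,\end{cases}
 \qquad\text{where }g(v)\triangleq\min\{v,v^2\}.
\]
Large weights thus move as under the entropy, and small weights as under the
log-barrier.

Each weight has $L$ \emph{anchors} $a_{\phi,l}$. An anchor is an earlier value of
the weight, and it is \emph{reset} when the weight has moved from it by more than
a factor $e^{h_l}$. The played weight $w_{t,\phi}$ is biased away from the
anchors. Two kinds of \emph{lifts} double the weights. A global lift keeps their
sum large, and a local lift compensates for the estimation error on a weight that
falls below its floor $\tau_\phi$. The learner restarts with half the learning
rate when its prediction errors are large or when it has made many global lifts.

\begin{algorithm}[H]
\caption{Optimistic regret matching with multi-scale bias}\label{alg:main}
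\KwInput{$\Phi,T,\delta$. Instructions involving $\phi$ or $l$ apply to all
$\phi\in\Phi$ and $l\in[L]$.}
Set $m_1=0$ and $p_0=\frac1K\mathbf1$, and open phase $j=0$. Opening phase $j$
sets $\eta=\eta_j$, $G=0$, $x_\phi=a_{\phi,l}=2$, $\tau_\phi=1$ and $S_\phi=0$\;
\For{$t=1,\dots,T$}{
 Set $\mu_{t,\phi}=\inner{p_{t-1}-\phi p_{t-1}}{m_t}$ and
 $z_{t,\phi}=\theta^{-1}(\theta(x_\phi)+\eta\mu_{t,\phi})$\;
 Set $w_{t,\phi}=z_{t,\phi}+\frac1L\sum_{l}(z_{t,\phi}-a_{\phi,l})$\;
 Find $p_t\in\Delta_K$ with $\sum_\phi w_{t,\phi}(p_t-\phi p_t)=0$, draw
 $I_t\sim p_t$, and observe $c_t$\label{ln:fix}\;
 Set $\epsilon_t=c_t-m_{t,I_t}$,
 $\widehat\ell_t=m_t+\epsilon_te_{I_t}/\max\{p_{t,I_t},\gamma\}$ and
 $m_{t+1}=m_t+\epsilon_te_{I_t}$\;
 Set $r_{t,\phi}=\langle p_t-\phi p_t,\widehat\ell_t\rangle$,
 $\zeta_{t,\phi}=\eta(r_{t,\phi}-\mu_{t,\phi})$ and
 $S_\phi\leftarrow S_\phi+g(x_\phi)\zeta_{t,\phi}^2$\;
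 Update $x_\phi\leftarrow\theta^{-1}(\theta(x_\phi)+\eta r_{t,\phi})$\label{ln:upd}\;
 (Local lift) If $x_\phi<\tau_\phi$, double $x_\phi$ and halve $\tau_\phi$\;
 (Global lift) If $\|x\|_1<N$, set $x\leftarrow2x$ and $G\leftarrow G+1$\;
 (Reset) If $|\ln(x_\phi/a_{\phi,l})|>h_l$, set
 $a_{\phi,l}\leftarrow x_\phi$\label{ln:reset}\;
 If $\max_\phi S_\phi>\beta$ or $G=3L$, set $j\leftarrow j+1$ and open phase $j$\;
}
\end{algorithm}

We will see that $w_t$ is positive. For $\Pext$, Line~\ref{ln:fix} then gives
$p_t=w_t/\|w_t\|_1$, and a round takes $\order(KL)$ operations. For $\Pint$, it
gives the stationary distribution of the Markov chain with transition rates $w_t$.
In both cases $p_t$ is unique and has full support.

\begin{theorem}\label{thm:learner}
Against every adaptive adversary, Algorithm~\ref{alg:main} with $\Phi=\Pext$
satisfies $U=\order(L^3)$ on every realization. Moreover, with probability at
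least $1-\delta$,
\[
 \Reg_T\le\order\Bigl(KL^{7/2}+\min\Bigl\{KL^{5/2}\sqrt V+L^3\sigma\sqrt{KT},\
 L^{5/2}\sqrt{KT}\Bigr\}\Bigr).
\]
\end{theorem}

\subsection{Analysis of Algorithm~\ref{alg:main}}

The analysis applies to both families. A subscript $t$ on $x$, $a$ or $\tau$
denotes the value at the start of round $t$, and $x_t^+$ is the weight vector just
after Line~\ref{ln:upd}. The \emph{final} values of a phase are those after
Line~\ref{ln:reset} of its last round. For $a,u>0$, define
\[
 f(u)\triangleq1+\int_1^uv\,d\theta(v),\qquad
 D(a,u)\triangleq\int_a^u(v-a)\,d\theta(v),\qquad
 \kappa(a,u)\triangleq\frac{(a-u)^2}{g(\max\{a,u\})}.
\]
Thus $f(u)=u$ for $u\ge1$ and $f(u)=1+\ln u$ for $u\le1$, while $D$ is a Bregman
divergence. The function $g$ is increasing, and $g(\lambda u)\le\lambda^2g(u)$ for
$\lambda\ge1$. Appendix~\ref{app:scalar} verifies the following facts:
\begin{gather}
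 \kappa(a,u)=\max\{1,a,u\}\bigl(1-e^{-|\ln(u/a)|}\bigr)^2,\label{eq:kappa}\\
 \tfrac12\kappa(a,u)\le D(a,u)\le\tfrac12g(\max\{a,u\})(\theta(u)-\theta(a))^2,
 \label{eq:D}\\
 \min\{1,u\}\,|\theta(u')-\theta(u)|\le\varepsilon\le\tfrac12
 \quad\Longrightarrow\quad|\ln(u'/u)|\le2\varepsilon,\label{eq:stab}\\
 \theta(2u)-\theta(u)\ge\max\Bigl\{\ln2,\frac1{2u}\Bigr\},\qquad
 f(2u)-f(u)\le\max\{1,u\}.\label{eq:lift}
\end{gather}
We proceed in three steps. We compute the effect of the bias, convert it into a
bound on the $2$-variation, and then bound the regret.

\paragraph{Step 1: compute the effect of the bias.}
As in \citet{zhang2026}, we keep the sign of the bias and evaluate it by an
equality. Here the bias is the gradient, in the coordinates $\theta(x_\phi)$, of
the divergence terms in the potential
\[
 P(x,a)\triangleq\sum_{\phi\in\Phi}\Bigl(f(x_\phi)+\frac1L\sum_{l=1}^L
 D(a_{\phi,l},x_\phi)\Bigr).
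\]

\begin{lemma}\label{lem:exact}
In every round in which $p_t$ solves the equation in Line~\ref{ln:fix},
\[
 P(x_t^+,a_t)-P(x_t,a_t)
 =2\sum_\phi\bigl(D(z_{t,\phi},x^+_{t,\phi})-D(z_{t,\phi},x_{t,\phi})\bigr).
\]
\end{lemma}

\begin{proof}
Fix $\phi$, drop the indices, and let $\bar a=\frac1L\sum_la_l$. Since
$w=2z-\bar a$, the $\phi$th summand of $P$ changes by
\[
 \int_x^{x^+}(2v-\bar a)\,d\theta(v)
 =w\bigl(\theta(x^+)-\theta(x)\bigr)+2\int_x^{x^+}(v-z)\,d\theta(v)
 =\eta wr+2D(z,x^+)-2D(z,x).
\]
Line~\ref{ln:fix} gives $\sum_\phi w_{t,\phi}r_{t,\phi}=0$, so the terms $\eta wr$
cancel in the sum over $\phi$.
\end{proof}

A reset from $a$ to $a'$ lowers $P$ by exactly $D(a,a')/L$. Since $P$ is bounded
below, the resets of a phase have a limited total size.

\begin{lemma}\label{lem:budget}
Fix a phase. The values at the start of each of its rounds, and its final values,
satisfy
\begin{equation}
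 N\le\|x\|_1\le M,\qquad x_\phi\ge\tau_\phi\ge2^{-L},\qquad
 |\ln(x_\phi/a_{\phi,l})|\le h_l,\qquad S_\phi\le2\beta.\label{eq:inv}
\end{equation}
In each of its rounds, for all $\phi$ and $k$,
\begin{equation}
 \tfrac34x_{t,\phi}\le w_{t,\phi}\le\tfrac32x_{t,\phi},\qquad
 |p_{t,k}-(\phi p_t)_k|\le\frac{2M}{x_{t,\phi}}\,p_{t,k},\qquad
 x_{t,\phi}|\zeta_{t,\phi}|\le4\eta M.\label{eq:round}
\end{equation}
Summing over the rounds and over the resets $a\to a'$ of the phase,
\begin{equation}
 \sum_{t,\phi}\kappa(z_{t,\phi},x_{t,\phi})\le M,\qquad
 \sum_{\mathrm{resets}}\kappa(a,a')\le2LM.\label{eq:budget}
\end{equation}
Finally, there are at most $L$ phases.
\end{lemma}

\begin{proof}
We use induction over the rounds of the phase. The initial values satisfy
\eqref{eq:inv}. Suppose that it holds up to the start of round $t$.

\emph{One round.} Since $m_t\in[0,1]^K$, we have $|\mu_{t,\phi}|\le1$, and
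\eqref{eq:stab} gives $|\ln(z_{t,\phi}/x_{t,\phi})|\le2\eta<10^{-4}$. As
$h_l\le1/8$,
\[
 \tfrac34\le2e^{-2\eta}-e^{1/8}\le w_{t,\phi}/x_{t,\phi}
 \le2e^{2\eta}-e^{-1/8}\le\tfrac32.
\]
So $p_t$ is well defined. Line~\ref{ln:fix} implies
$w_{t,\phi}(\phi p_t)_k\le\|w_t\|_1p_{t,k}$. Hence both $(\phi p_t)_k$ and
$p_{t,k}$ lie in $[0,2Mp_{t,k}/x_{t,\phi}]$, which is the second claim of
\eqref{eq:round}. Because $|\epsilon_t|\le1$ and $x_{t,\phi}\le M$, it follows that
$|r_{t,\phi}|\le1+2M/x_{t,\phi}\le3M/x_{t,\phi}$. This gives the third claim and,
by \eqref{eq:stab},
\begin{equation}
 |\ln(x^+_{t,\phi}/x_{t,\phi})|\le6\eta M\le6\beta.\label{eq:step}
\end{equation}
In particular $g(\max\{z_{t,\phi},x^+_{t,\phi}\})\le2g(x_{t,\phi})$, so
\eqref{eq:D} yields
\begin{equation}
 D(z_{t,\phi},x^+_{t,\phi})\le g(x_{t,\phi})\zeta_{t,\phi}^2
 \le16\eta^2M^2\le\beta.\label{eq:incr}
\end{equation}
We had $S_\phi\le\beta$ before the round, so $S_\phi\le2\beta$ after it.

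\emph{Lower bounds.} By \eqref{eq:step}, no weight loses half of its value in a
round. The lifts therefore restore $x_\phi\ge\tau_\phi$ and $\|x\|_1\ge N$, and
Line~\ref{ln:reset} restores the condition on the anchors. Next,
$|r_{s,\phi}|\le2/\gamma$ in every round $s$, and lifts only increase weights. So
at all times $\theta(x_\phi)\ge-2\eta T/\gamma$, which implies
$1/x_\phi\le1+2\eta T/\gamma\le T/\gamma\le2^L$. A floor is a power of two and is
halved only when it exceeds its weight. Thus $\tau_\phi\ge2^{-L}$, and each $\phi$
has at most $L$ local lifts.

\emph{The potential.} Initially $P=2N$. By \eqref{eq:lift}, doubling a weight $u$
raises $P$ by at most $2(f(2u)-f(u))\le2\max\{1,u\}$. A local lift thus raises $P$
by at most $2$, and each of the at most $3L$ global lifts raises it by at most
$4N$. Let
\[
 \Gamma=2\sum_{s,\phi}D(z_{s,\phi},x_{s,\phi})
 +\frac1L\sum_{\mathrm{resets}}D(a,a'),
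\]
where the sums cover the phase through round $t$. Lemma~\ref{lem:exact} and
\eqref{eq:incr} show that, at the end of round $t$,
\[
 P+\Gamma\le2N+2\sum_\phi S_\phi+2NL+12NL\le15NL.
\]
Since $f(u)\ge u-L$ for $u\ge2^{-L}$, we have $P\ge\|x\|_1-NL$. Therefore
$\|x\|_1+\Gamma\le M$. This completes the induction, and together with
\eqref{eq:D} it proves \eqref{eq:budget}.

\emph{Number of phases.} If $2^j\ge T$, then $\eta_jM\le\beta/T$. By
\eqref{eq:step} all weights stay above $2e^{-6\beta}>1$, so no lift occurs. By
\eqref{eq:incr}, $S_\phi\le16\beta^2/T\le\beta$. Such a phase never triggers a
restart, and hence $j\le\lceil\log_2T\rceil\le L-1$ throughout.
\end{proof}

\paragraph{Step 2: from resets to the $2$-variation.}
Resets occur at times chosen by the learner, while the $2$-variation ranges over
all subsequences. Having anchors at every scale lets us charge each increment of
any subsequence to a reset of comparable size.

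\begin{lemma}\label{lem:var}
For the sequences restricted to any one phase,
$\sum_\phi\V_\kappa\bigl((w_{t,\phi})_t\bigr)=\order(LM)$.
\end{lemma}

\begin{proof}
Fix $\phi$ and drop it from the notation. Take rounds $s<t$ of the phase, and let
$\Delta=|\ln(x_s/x_t)|$ and $X=\max\{1,x_s,x_t\}$. By \eqref{eq:kappa},
$\kappa(x_s,x_t)\le X\min\{1,\Delta\}^2$. If $\Delta\le2h_L$, this is at most
$4h_L^2M\le M/(NT)$.

Otherwise, let $l$ be the smallest level with $2h_l<\Delta$. Either $h_l=1/8$ or
$4h_l\ge\Delta$, so $h_l\ge\min\{1,\Delta\}/8$. By \eqref{eq:inv} we have
$a_{s,l}\ne a_{t,l}$, so anchor $l$ is reset in one of the rounds $s,\dots,t-1$.
If $x_s\ge x_t$, choose the first such reset, which starts from $a_{s,l}$. If
$x_s<x_t$, choose the last, which ends at $a_{t,l}$. In both cases the chosen
reset $a\to a'$ has $\max\{1,a,a'\}\ge e^{-1/8}X$ and $|\ln(a'/a)|>h_l$. Hence
\[
 \kappa(a,a')\ge e^{-1/8}X(1-e^{-h_l})^2\ge\tfrac12Xh_l^2
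 \ge\tfrac1{128}\kappa(x_s,x_t).
\]
Different increments of a subsequence cover disjoint sets of rounds, so they are
charged to different resets. Summing over $\phi$ and using \eqref{eq:budget} gives
\begin{equation}
 \sum_\phi\V_\kappa\bigl((x_{t,\phi})_t\bigr)\le256LM+M.\label{eq:varx}
\end{equation}

To pass from $x$ to $w$, write
\[
 w_s-w_t=2(x_s-x_t)+2(z_s-x_s)-2(z_t-x_t)-\frac1L\sum_l(a_{s,l}-a_{t,l}).
\]
Let $W=\max\{w_s,w_t\}$. Every value of $x$, $z$ or $a$ on the right is at most
$2W$, so any two of them, say $u$ and $v$, satisfy $(u-v)^2/g(W)\le4\kappa(u,v)$.
By Cauchy--Schwarz,
\[
 \kappa(w_s,w_t)\le64\bigl(\kappa(x_s,x_t)+\kappa(z_s,x_s)+\kappa(z_t,x_t)\bigr)
 +\frac{16}L\sum_l\kappa(a_{s,l},a_{t,l}).
\]
Up to repetitions, $(a_{t,l})_t$ is a subsequence of $(x_t)_t$, so its variation
is at most $\V_\kappa(x)$. Consequently
$\V_\kappa(w)\le80\V_\kappa(x)+128\sum_t\kappa(z_t,x_t)$. Sum over $\phi$ and
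apply \eqref{eq:varx} and \eqref{eq:budget}.
\end{proof}

\paragraph{Step 3: control the regret across restarts.}
So far every statement holds on every realization. The next lemma collects the
probabilistic estimates we need. Its proof is in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, the following hold simultaneously.
\begin{enumerate}
\item[(a)] For every phase and every $\phi$, with $\tau_\phi$ the final floor and
the sum taken over the phase,
$\eta\sum_t\bigl(\inner{p_t-\phi p_t}{\ell_t}-r_{t,\phi}\bigr)\le1/(2\tau_\phi)$.
\item[(b)] For every $t$, $\nu_t^2\le2L\sigma^2$.
\item[(c)] If $\Phi=\Pext$, then
$\sum_{t:I_t=k}1/\max\{1,x_{t,k}\}\le4T/K+L$ for every $k$.
\end{enumerate}
\end{lemma}

A restart caused by global lifts can make the learning rate very small even when
the predictions are accurate. Such a restart does no harm, because the phase
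before it has enough negative regret to pay for it. Define
\[
 Z\triangleq\max_{\phi\in\Phi}\sum_{t=1}^Tg(x_{t,\phi})(r_{t,\phi}-\mu_{t,\phi})^2.
\]

\begin{lemma}\label{lem:regret}
On the event of Lemma~\ref{lem:conc},
$\max_{\phi\in\Phi}\Reg_T(\phi)\le\order(ML^2+L^{3/2}\sqrt Z)$.
\end{lemma}

\begin{proof}
Fix $\phi$ and a phase, and let $x_\phi$, $\tau_\phi$ and $G$ be final values. By
\eqref{eq:lift}, each global lift adds at least $\ln2$ to $\theta(x_\phi)$, and a
local lift at floor $\tau$ adds at least $1/(2\tau)$. Local lifts occur at the
floors $1,\frac12,\dots,2\tau_\phi$, so together they add at least
$(1/\tau_\phi-1)/2$. Thus
\[
 \ln M\ge\theta(x_\phi)\ge\ln2+\eta\sum_tr_{t,\phi}+G\ln2
 +\frac1{2\tau_\phi}-\frac12.
\]
By Lemma~\ref{lem:conc}(a), the regret against $\phi$ in this phase is at most
$(\ln M-G\ln2)/\eta$. This is always at most $(\ln M)/\eta$. Since
$M=4N\cdot4L\le2^{L/2}\cdot2^L$, it is at most $-(\ln M)/\eta$ when $G=3L$.

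Let $J$ be the phase containing round $T$. Let $j^*\le J$ be the smallest index
such that all of the phases $j^*,\dots,J-1$ end with $G=3L$. Because $1/\eta_j$
doubles with $j$,
\[
 \Reg_T(\phi)\le\ln M\Bigl(\sum_{j<j^*}\frac1{\eta_j}
 -\sum_{j=j^*}^{J-1}\frac1{\eta_j}+\frac1{\eta_J}\Bigr)
 \le\frac{2\ln M}{\eta_{j^*}}.
\]
If $j^*=0$, then $1/\eta_{j^*}=32ML$. Otherwise phase $j^*-1$ ended with some
$S_{\phi'}>\beta$. Then $\beta<\eta_{j^*-1}^2Z$, so
$1/\eta_{j^*}\le2\sqrt{32LZ}$. The claim follows from $\ln M=\order(L)$.
\end{proof}

It remains to relate $Z$ to the variations $U$ and $V$.

\begin{lemma}\label{lem:Z}
Let $B\triangleq\max_\phi\sum_{t:I_t=k(\phi)}1/\max\{1,x_{t,\phi}\}$. Then
$Z=\order(MT+M^2B)$. On the event of Lemma~\ref{lem:conc}, we also have
\[
 Z=\order\bigl(MU+M^2(1+V)+L\sigma^2(MT+M^2B)\bigr).
\]
\end{lemma}

\begin{proof}
By the definitions of $r_t$ and $\mu_t$,
\[
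 r_{t,\phi}-\mu_{t,\phi}
 =\sum_k(p_{t,k}-p_{t-1,k})(m_{t,k}-m_{t,\phi(k)})
 +\epsilon_t\,\frac{p_{t,I_t}-(\phi p_t)_{I_t}}{\max\{p_{t,I_t},\gamma\}}.
\]
The sum has absolute value at most $\|p_t-p_{t-1}\|_1$. The fraction has absolute
value at most $1$ when $I_t\ne k(\phi)$, and at most $2M/x_{t,\phi}$ otherwise, by
\eqref{eq:round}. Using $g(x_{t,\phi})\le M$ and $g(u)/u^2=1/\max\{1,u\}$, we get
\begin{equation}
 Z\le2M\sum_{t=1}^T\|p_t-p_{t-1}\|_1^2+2M\sum_{t=1}^T\epsilon_t^2
 +8M^2\max_\phi\sum_{t:I_t=k(\phi)}\frac{\epsilon_t^2}{\max\{1,x_{t,\phi}\}}.
 \label{eq:Z}
\end{equation}
The first claim follows from $|\epsilon_t|\le1$ and $\|p_t-p_{t-1}\|_1\le2$.

For the second, note that $\sum_t\|p_t-p_{t-1}\|_1^2\le4+4U$. If $s<t$ are
consecutive rounds in which action $k$ is drawn, then
$\epsilon_t=\ell_{t,k}-\ell_{s,k}+\nu_t-\nu_s$. By Lemma~\ref{lem:conc}(b),
$\epsilon_t^2\le2(\ell_{t,k}-\ell_{s,k})^2+16L\sigma^2$. The rounds in which $k$
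is drawn form a subsequence, so for any coefficients $\omega_t\in[0,1]$,
\[
 \sum_{t:I_t=k}\omega_t\epsilon_t^2\le1+2V+16L\sigma^2\sum_{t:I_t=k}\omega_t,
\]
where the $1$ covers the first draw. Apply this to the last two sums in
\eqref{eq:Z} and use $K\le M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learner}}

\begin{proof}
Here $N=K$ and $M=16KL$. Let $s$ and $t$ be rounds of the same phase. The vector
$\sqrt{p_t}$ is the Euclidean normalization of $\sqrt{w_t}$. Also
$\|w_s\|_1\ge3K/4$ and $(\sqrt u-\sqrt v)^2\le\kappa(u,v)$. Hence
\[
 H(p_s,p_t)^2\le\frac{4\|\sqrt{w_s}-\sqrt{w_t}\|_2^2}{\|w_s\|_1}
 \le\frac6K\sum_\phi\kappa(w_{s,\phi},w_{t,\phi}).
\]
Consider any subsequence of $[T]$. By Lemma~\ref{lem:var}, its increments inside
one phase contribute $\order(LM/K)=\order(L^2)$. There are at most $L$ phases, and
at most $L$ increments join different phases, each contributing at most $2$. This
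proves $U=\order(L^3)$.

On the event of Lemma~\ref{lem:conc} we have $B\le4T/K+L$, so
$MT+M^2B=\order(M^2(T/K+L))$. Since $MU=\order(M^2L^2)$ and $\sigma\le1$,
Lemma~\ref{lem:Z} gives
\[
 Z=\order\Bigl(M^2\bigl(L^2+\min\{V+L\sigma^2T/K,\ T/K\}\bigr)\Bigr).
\]
Substituting this into Lemma~\ref{lem:regret} proves the regret bound.
\end{proof}

\section{Self-Play: Fast Convergence Via Bounded 2-Variation}\label{sec:games}

We now let every player run Algorithm~\ref{alg:main}. The bound on $U$ does not
depend on the losses a player faces, so we never need to sum regrets over the
players or tune a learning rate to $n$. The only link needed between the players
is the following standard comparison.

\begin{lemma}\label{lem:link}
In any game, the variations of the players satisfy
$V^{(i)}\le\sum_{i'\ne i}U^{(i')}$ for every $i$.
\end{lemma}

\begin{proof}
Let $\pi_t$ be the product of the strategies $p_t^{(i')}$ over $i'\ne i$. Since
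$\mathcal L_i$ takes values in $[0,1]$,
\[
 |\ell^{(i)}_{s,k}-\ell^{(i)}_{t,k}|\le\tfrac12\|\pi_s-\pi_t\|_1\le H(\pi_s,\pi_t).
\]
The quantity $1-H(p,q)^2/2=\sum_k\sqrt{p_kq_k}$ is multiplicative over products.
Hence $H(\pi_s,\pi_t)^2\le\sum_{i'\ne i}H(p_s^{(i')},p_t^{(i')})^2$. Sum this along
any subsequence.
\end{proof}

\begin{theorem}\label{thm:games}
Suppose that all players of an $n$-player game run Algorithm~\ref{alg:main} with
the same $T$, $\delta$ and $\Phi$. For each player, the following holds with
probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $\Phi=\Pext$, then
$\Reg_T\le\order\bigl(K\sqrt n\,L^4+\sigma\sqrt{KT}\,L^3\bigr)$.
\item[(ii)] If $\Phi=\Pint$, then
$\Swap_T\le\order\bigl(K^{9/2}\sqrt n\,L^4+\sigma K^3\sqrt T\,L^3\bigr)$.
\end{enumerate}
In both cases $L=\order(\log(KT/\delta))$.
\end{theorem}

For $\sigma=0$, this answers the question of Section~\ref{sec:intro}. With
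probability at least $1-n\delta$, the average play
$\frac1T\sum_t\bigotimes_ip_t^{(i)}$ is an $\otil(K\sqrt n/T)$-approximate coarse
correlated equilibrium in case (i), and an $\otil(K^{9/2}\sqrt n/T)$-approximate
correlated equilibrium in case (ii). In a two-player constant-sum game, the
duality gap of the average strategies equals the sum of the two regrets divided by
$T$. It is therefore $\otil(K/T+\sigma\sqrt{K/T})$. This matches
Proposition~\ref{prop:lower}, in whose games the second player has zero regret.

Since noise is allowed, the algorithm can also be run on realized losses. It
improves on $\sqrt{KT}$ when each opponent has little influence.

\begin{corollary}\label{cor:realized}
Suppose that changing the action of one opponent changes a player's loss by at
most $\lambda$, and that player $i$ observes only
$\mathcal L_i(I^{(1)}_t,\dots,I^{(n)}_t)$. If all players run
Algorithm~\ref{alg:main} with $\Pext$, then each has
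$\Reg_T\le\order\bigl((1+\lambda n)KL^4+\lambda\sqrt{nKT}\,L^3\bigr)$ with
probability at least $1-\delta$. For $\lambda=\order(1/n)$ this is
$\otil(K+\sqrt{KT/n})$.
\end{corollary}

\subsection{Analysis of Self-Play}

For swap regret we need the analogue of the first claim of
Theorem~\ref{thm:learner}. Following \citet{chen2020,anagnostides2022}, we use the
Markov chain tree theorem \citep{at1989}. For an irreducible chain, it states that
the stationary probability of a state $k$ is proportional to the sum, over
spanning trees directed toward $k$, of the product of the transition rates on the
edges of the tree.

\begin{lemma}\label{lem:int}
Algorithm~\ref{alg:main} with $\Phi=\Pint$ satisfies $U=\order(K^3L^3)$ on every
realization.
\end{lemma}

\begin{proof}
For rounds $s,t$ of one phase, let $A=\sum_\phi\kappa(w_{s,\phi},w_{t,\phi})$. We
claim that $H(p_s,p_t)^2\le16KA$. This is immediate if $A>1/(4K)$, because
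$H^2\le2$.

Otherwise, let $\Delta_\phi=|\ln(w_{s,\phi}/w_{t,\phi})|$. By \eqref{eq:kappa},
$\sum_\phi(1-e^{-\Delta_\phi})^2\le A\le1/4$. Hence
$\Delta_\phi\le2(1-e^{-\Delta_\phi})$ and $\sum_\phi\Delta_\phi^2\le4A$. A tree has
fewer than $K$ edges, so by Cauchy--Schwarz the logarithm of its weight changes by
at most $\rho=2\sqrt{KA}\le1$. The tree theorem gives
$\sqrt{p_{t,k}/p_{s,k}}\in[e^{-\rho},e^\rho]$ for all $k$. Therefore
$H(p_s,p_t)^2\le(e^\rho-1)^2\le4\rho^2=16KA$.

Summing over the phases as in the proof of Theorem~\ref{thm:learner} gives
$U=\order(KL^2M)$, and $M\le16K^2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
In case (i), Theorem~\ref{thm:learner} gives $U^{(i')}=\order(L^3)$ for every
player. By Lemma~\ref{lem:link}, $V^{(i)}=\order(nL^3)$ on every realization. The
regret bound of Theorem~\ref{thm:learner} now gives the claim.

In case (ii), Lemmas~\ref{lem:int} and~\ref{lem:link} give $U=\order(K^3L^3)$ and
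$V=\order(nK^3L^3)$ for every player. Since $B\le T$, Lemma~\ref{lem:Z} gives
$Z=\order(M^2(nK^3L^3+L\sigma^2T))$ on the event of Lemma~\ref{lem:conc}. By
Lemma~\ref{lem:regret},
\[
 \max_{\phi\in\Pint}\Reg_T(\phi)
 \le\order\bigl(K^{7/2}\sqrt n\,L^4+\sigma K^2\sqrt T\,L^3\bigr).
\]
The regret against an arbitrary map is a sum of at most $K$ regrets against maps
in $\Pint$, one for each action that it moves. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:realized}]
Given $\mathcal F_{t-1}$ and $I_t^{(i)}$, the observation is a function of $n-1$
independent actions, each of which changes it by at most $\lambda$. The bounded
differences inequality \citep{mcdiarmid1989} bounds the conditional expectation of
$e^{s\nu_t}$ by $e^{s^2(n-1)\lambda^2/8}$. The observation also lies in $[0,1]$,
so the noise has level $\sigma=\min\{1,\lambda\sqrt n\}$. Changing the strategies
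of the opponents one at a time gives
\[
 (\ell^{(i)}_{s,k}-\ell^{(i)}_{t,k})^2
 \le\Bigl(\lambda\sum_{i'\ne i}H(p_s^{(i')},p_t^{(i')})\Bigr)^2
 \le\lambda^2n\sum_{i'\ne i}H(p_s^{(i')},p_t^{(i')})^2.
\]
Thus $V^{(i)}=\order(\lambda^2n^2L^3)$, and Theorem~\ref{thm:learner} applies.
\end{proof}

\section{Conclusion}

We have shown that the $1/T$ convergence of no-regret learning in general games
survives, up to logarithmic factors, in the bandit model of \citet{wei2018}. For a
fixed number of players and $T\ge K$, the optimal individual regret is
$K+\sigma\sqrt{KT}$ up to logarithmic factors. The reason is a property of one
learner: a bias away from its past iterates keeps its $2$-variation
polylogarithmic, at only a polylogarithmic cost in worst-case regret.

Some questions are not settled here. We do not know whether the factor $\sqrt n$
must multiply $K$, or whether the logarithms in $T$ can be removed as they can
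under full information. The power of $K$ in our swap regret bound is probably not
optimal. Finally, with realized losses in an arbitrary game, the draws of the
opponents act as noise of constant level, and our bound then gives only
$\otil(\sqrt{KT})$.

\appendix
\section{Omitted Details in Section~\ref{sec:learner}}

\subsection{Scalar Inequalities}\label{app:scalar}

Identity \eqref{eq:kappa} follows from $v^2/g(v)=\max\{1,v\}$ at $v=\max\{a,u\}$.

For \eqref{eq:D}, let $\bar g=g(\max\{a,u\})$, so that $g\le\bar g$ between $a$
and $u$. The lower bound follows from $D(a,u)=\int_a^u(v-a)\,dv/g(v)$. For the
upper bound, write $D(a,u)=\int_{\theta(a)}^{\theta(u)}(\theta^{-1}(s)-a)\,ds$ and
note that $\theta^{-1}$ is $\bar g$-Lipschitz on this interval.

For \eqref{eq:stab}, use $d\theta(v)=d(\ln v)/\min\{1,v\}$ and
$\min\{1,ue^s\}\le e^{|s|}\min\{1,u\}$. They give
\[
 \min\{1,u\}\,|\theta(u')-\theta(u)|\ge1-e^{-|\ln(u'/u)|}.
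\]
Hence $|\ln(u'/u)|\le-\ln(1-\varepsilon)\le2\varepsilon$.

Finally, \eqref{eq:lift} follows by integrating $\theta'(v)=\max\{1/v,1/v^2\}$ and
$f'(v)=\max\{1,1/v\}$ over $[u,2u]$.

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

\begin{proof}
With probability at least $1-KT\gamma=1-\delta/2$, every round has
$p_{t,I_t}\ge\gamma$. Call this event $\mathcal E$.

For (a), define $\widetilde r_{t,\phi}$ and $\widetilde\zeta_{t,\phi}$ as
$r_{t,\phi}$ and $\zeta_{t,\phi}$, but with $p_{t,I_t}$ in place of
$\max\{p_{t,I_t},\gamma\}$. On $\mathcal E$ they equal $r_{t,\phi}$ and
$\zeta_{t,\phi}$. Since $p_t$ has full support and the noise is centered,
$\E_t[\widetilde r_{t,\phi}]=\inner{p_t-\phi p_t}{\ell_t}$. The second inequality
in \eqref{eq:round} gives $x_{t,\phi}|\widetilde\zeta_{t,\phi}|\le4\eta M\le4\beta$,
exactly as for $\zeta_{t,\phi}$.

Fix $\phi\in\Phi$, $j\in\{0,\dots,L-1\}$ and $b\in\{0,\dots,L\}$, and set
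\[
 X_t=2^{-b}\,\widetilde\zeta_{t,\phi}\,
 \ind\{\text{round $t$ is in phase $j$ and }\tau_{t,\phi}\ge2^{-b}\}.
\]
The indicator is $\mathcal F_{t-1}$-measurable. When it equals one,
$2^{-b}\le\min\{1,x_{t,\phi}\}$. Therefore $|X_t|\le4\beta$ and
$X_t^2\le g(x_{t,\phi})\widetilde\zeta_{t,\phi}^{\,2}$. Put $\alpha=4L$, so that
$|\alpha X_t|\le1/2$. The inequality $e^{-u-u^2}\le1-u$ for $|u|\le1/2$ gives
\[
 \E_t\bigl[e^{-\alpha X_t-\alpha^2X_t^2}\bigr]\le1-\alpha\E_t[X_t]
 \le e^{-\alpha\E_t[X_t]}.
\]
By iterated conditioning and Markov's inequality, with probability at least
$1-e^{-L}$,
\[
 \sum_{t=1}^T\bigl(\E_t[X_t]-X_t\bigr)\le4L\sum_{t=1}^TX_t^2+\frac14.
\]
On $\mathcal E$, \eqref{eq:inv} gives $\sum_tX_t^2\le2\beta$, so the right-hand
side is at most $1/2$. Take a union bound over $(\phi,j,b)$, and then choose $b$
so that $2^{-b}$ is the final floor of $\phi$ in phase $j$. Floors never increase
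within a phase, so the indicator equals one throughout the phase. Moreover
$\E_t[\widetilde\zeta_{t,\phi}]-\widetilde\zeta_{t,\phi}
=\eta(\inner{p_t-\phi p_t}{\ell_t}-\widetilde r_{t,\phi})$, because
$\mu_{t,\phi}$ is $\mathcal F_{t-1}$-measurable. This proves (a).

Claim (b) fails with probability at most $2Te^{-L}$, by the subgaussian tail
bound.

For (c), let $Y_t=\ind\{I_t=k\}/\max\{1,x_{t,k}\}\in[0,1]$. By \eqref{eq:inv} and
\eqref{eq:round}, $p_{t,k}\le2x_{t,k}/K$. Thus $\E_t[Y_t]\le2/K$ and
$\E_t[e^{Y_t}]\le1+2\E_t[Y_t]\le e^{4/K}$. By Markov's inequality and a union
bound over $k$, (c) fails with probability at most $Ke^{-L}$.

Apart from $\mathcal E$, the total failure probability is at most
\[
 \bigl(L(L+1)N+2T+K\bigr)e^{-L}
 \le\tfrac12(L^2+L+3)(2/e)^L\cdot NT\,2^{-L}\le\frac\delta2.
\]
Here we used $(L^2+L+3)(2/e)^L\le8$ for $L\ge6$, and
$NT\,2^{-L}\le\delta^2/(NT)\le\delta/8$.
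\end{proof}

\end{document}
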